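\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}_2}

\title{Shortest Cycle Bases at Every Level of the Weisfeiler--Leman Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle encodings supply graph neural networks with information that message passing cannot compute. Yan et al.\ showed that their CycleNet module separates a pair of graphs missed by 3-WL, and that the lengths in a shortest cycle basis (SCB) separate a pair missed by 4-WL. We determine, up to an absolute constant, how much the longest SCB cycle can differ between $k$-WL equivalent graphs, for every $k\ge3$. If the graphs have $n$ vertices and one has a basis of cycles of length at most $r$, then the worst-case length in the other is $\Theta(r+\sqrt{nr/k})$. In particular, one fixed CycleNet-PEOI network separates graphs that require WL dimension $\Omega(n)$. We also show that this power depends on ties between bases: on graphs with a unique SCB, CycleNet-PEOI is bounded by 5-WL. The projector encoding, made independent of edge orientations, is bounded by 4-WL.
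\end{abstract}

\section{Introduction}

Message passing neural networks are bounded by the lowest level of the Weisfeiler--Leman (WL) hierarchy~\cite{xu,morris}, and so they miss much of the cycle structure of a graph. A common remedy is to compute cycle features in advance. The strength of such a feature is usually shown by exhibiting two graphs that it separates and that some level of the hierarchy does not.

Yan et al.~\cite{yan} proposed two edge encodings of this kind. CycleNet processes the orthogonal projector onto the real cycle space, and CycleNet-PEOI processes a shortest cycle basis (SCB) over $\F$. Their Theorem~4.2 gives a pair that the projector separates and 3-WL does not. Their Theorem~4.5 gives a pair that the SCB lengths separate and 4-WL does not. Both rest on computations for specific graphs. They leave open whether higher levels can be exceeded, how large a difference in the SCB can remain hidden from $k$-WL, and what happens when the SCB is unique, which is the setting intended for CycleNet-PEOI.

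We address all three questions. Write $\lambda(G)$ for the length of the longest cycle in an SCB of $G$. Our contributions are the following.
\begin{itemize}
\item For all $k\ge2$ and $\ell\ge5$, we construct $k$-WL equivalent graphs with $O(k\ell^2)$ vertices. Every SCB of the first consists of triangles, while every SCB of the second contains a cycle of length at least $2\ell/3$ (Theorem~\ref{th:sep}). This raises the level 4 of~\cite{yan} to $\Omega(n)$.
\item Our main result is that this trade-off is optimal. Among $k$-WL equivalent $n$-vertex graphs with $\lambda(G)\le r$, the largest value of $\lambda(H)$ is $\Theta(r+\sqrt{nr/k})$, uniformly in $n$, $r$ and $k\ge3$ (Theorem~\ref{th:main}).
\item If both graphs have a unique SCB, then 5-WL determines the lengths of the basis cycles through each edge, and hence the output of CycleNet-PEOI (Theorem~\ref{th:unique}). For the orientation-free projector encoding, the level 3 of~\cite{yan} cannot be raised (Proposition~\ref{pr:proj}).
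\end{itemize}

\section{Related Works}

\paragraph{Cycle Features and the WL Hierarchy.}
The closest work is~\cite{yan}, and we know of no later comparison of SCB encodings with higher WL levels. Counts of sufficiently long cycles escape any fixed level~\cite{arvind}. This phenomenon underlies the separations for loopy networks~\cite{paolino} and for per-edge cycle counts~\cite{le}, where the length of the cycles to be counted grows with $k$. An SCB, in contrast, is computed by a single polynomial-time algorithm~\cite{horton}. Ballester and Rieck~\cite{ballester} match $k$-WL by persistent homology, using filtrations that depend on $k$. Kunisky and Sawczuk~\cite{kunisky} determine how WL equivalence transfers to line graphs.

\paragraph{Linear Algebra and Counting Logic.}
It is well known that linear equations over $\F$ defeat counting logic~\cite{cfi,abd}, and our construction uses the variable doubling of these papers. It also needs systems with trivial kernel, as in multipedes~\cite{gs,ns}, together with the expansion argument of~\cite{bw}. On the positive side, counting logic defines nonsingularity of square matrices over finite fields~\cite{bgs} and rank over the rationals~\cite{holm}. Our treatment of unique bases adapts the idea of reading a unique minimizer from the lowest term of a determinant~\cite{mvv}.

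\paragraph{Systolic and Coarse Geometry.}
Our upper bound estimates the size of balls centred on a minimum separating set. This technique comes from systolic geometry~\cite{guth}; see~\cite{abhk,abg} for discrete versions. We combine it with counting logic to obtain the dependence on $k$. For $k\le4$ we use Tim\'ar's argument on cutsets~\cite{timar} and the local-to-global principle for geodesics in tree-like spaces~\cite{gromov}. We prove the versions that we need.

\section{Preliminaries}

Graphs are finite, simple, undirected and unlabelled. We write $A$ for the adjacency matrix and $d$ for the distance. The ball and sphere of radius $t$ around $x$ are $B(x,t)$ and $S(x,t)$.

\textbf{Shortest Cycle Basis.} The edge sets of the cycles of $G$ span its cycle space over $\F$, whose dimension we call $g$. An SCB is a basis of cycles with minimum total length; see~\cite{kavitha} for background. If an SCB cycle $\gamma$ occurs in the expansion of a cycle $C$, then $|\gamma|\le|C|$, since $C$ can be exchanged for $\gamma$. So the basis cycles of length at most $s$ span all cycles of length at most $s$. It follows that all SCBs have the same multiset of lengths, and that
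\[
\lambda(G)=\min\{r\ge0:\text{the cycles of length at most $r$ span the cycle space}\}.
\]
Every SCB cycle is isometric~\cite{horton}, since a shortcut would express it as a sum of shorter cycles.

\textbf{Signings.} A signing is a map $\varphi:E\to\F$. A walk is even or odd according to the sum of $\varphi$ along it. \emph{Switching} by $f:V\to\F$ replaces $\varphi(uv)$ with $\varphi(uv)+f(u)+f(v)$, and preserves the parity of closed walks. A vertex set is \emph{balanced} if it induces no odd cycle, or equivalently if $\varphi$ can be switched to zero on the edges inside it. If all cycles of length at most $s$ are even, then so are all closed walks of length at most $s$.

\textbf{The WL Hierarchy.} We number the levels as in~\cite{yan}, so that 2-WL has the power of colour refinement. Write $G\equiv_kH$ if $k$-WL does not distinguish $G$ and $H$. For $k\ge2$, this holds exactly when the graphs satisfy the same sentences of $C^k$, first-order logic with counting quantifiers and $k$ variables~\cite{cfi}. It also holds exactly when Duplicator wins the bijective $k$-pebble game~\cite{hella}. In each round, Spoiler lifts one of $k$ pebble pairs, Duplicator names a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a partial isomorphism.

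The \emph{$k$-type} of a tuple of at most $k$ vertices is the set of $C^k$ formulas that it satisfies. Fix $G\equiv_kH$. A function defined on the $j$-tuples of both graphs is \emph{$k$-invariant} if it depends only on the $k$-type. As long as at most $k$ arguments are used, invariance is preserved by pointwise operations and by permuting, identifying or adding arguments. It is also preserved by summing over an argument, because tuples of equal type have equally many extensions of each type. An invariant with no arguments has the same value on $G$ and $H$. Distances and entries of powers of $A$ are 3-invariant.

\section{The Expressive Power of Cycle Encodings}

\subsection{The two encodings}

Both models of~\cite{yan} compute an edge encoding $s_{uv}$, apply layers
\begin{equation}\label{eq:mp}
h_u^{t+1}=W_1^t\Big(h_u^t,\sum_{v:\,uv\in E}W_2^t(h_u^t,h_v^t,s_{uv})\Big),
\end{equation}
and output a function of the multiset of final states. For CycleNet-PEOI, let $X$ be the edge--cycle incidence matrix of an SCB. The encoding is
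\begin{equation}\label{eq:peoi}
s_e=\rho_3\Big(\sum_\gamma\rho_2\Big(X_{e\gamma},\sum_{e'\ne e}\rho_1(X_{e\gamma},X_{e'\gamma})\Big)\Big).
\end{equation}

The projector encoding applies a 2-IGN~\cite{maron} to the orthogonal projector onto the real cycle space. The signs of its entries depend on an arbitrary orientation of the edges, so a general 2-IGN can give different outputs on the same graph. We call the encoding \emph{orientation-free} if it uses absolute values of the entries, or if it indexes the matrix by both orientations of every edge.

\subsection{Theoretical analysis}

All proofs are in the appendix.

\textbf{Separation from every level.} We begin with a family of hard pairs.

\begin{theorem}\label{th:sep}
For all $k\ge2$ and $\ell\ge5$, there are connected graphs $G\equiv_kH$ with $O(k\ell^2)$ vertices and edges such that:
\begin{enumerate}
\item every SCB of $G$ consists of triangles;
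\item every SCB of $H$ consists of triangles and one cycle of length at least $2\ell/3$.
\end{enumerate}
One CycleNet-PEOI network separates all these pairs, whichever SCBs are chosen.
\end{theorem}

Taking $\ell=5$ gives $k=\Omega(n)$. This order is optimal, since $n$-WL distinguishes all non-isomorphic $n$-vertex graphs.

\textbf{The size of the gap.} Let $\Lambda(n,k,r)$ be the maximum of $\lambda(H)$ over all pairs $G\equiv_kH$ with at most $n$ vertices and $\lambda(G)\le r$.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0>0$ such that, for all $k\ge3$ and $3\le r\le n$,
\[
c_0\Big(r+\sqrt{nr/k}\Big)\ \le\ \Lambda(n,k,r)\ \le\ 8r+48\sqrt{nr/k}.
\]
\end{theorem}

Thus, for $3\le k\le n$, the best factor to which $k$-WL determines $\lambda$ is $\Theta(\sqrt{n/k})$. The restriction $k\ge3$ is necessary, since a union of disjoint triangles is 2-WL equivalent to a single cycle with the same number of vertices.

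For $k\ge5$, the idea of the upper bound is as follows. The test sees the real cycle space, so a long basis cycle in $H$ must come from torsion. We show that this torsion is carried by balls with $\Omega(\lambda(H)^2/r)$ vertices each. If too few such balls fit disjointly into $H$, their centres can all be pebbled, and the obstruction to a short basis can be copied to $G$.

\textbf{Uniqueness of the basis.} The model of~\cite{yan} assumes a unique SCB in order to make its encoding canonical. This assumption turns out to cap its power.

\begin{theorem}\label{th:unique}
Suppose that $G\equiv_5H$ and that each graph has a unique SCB. For every $s$, the number of SCB cycles of length $s$ through an edge $uv$ is a 5-invariant function of $(u,v)$. Consequently, the two SCBs have the same lengths, and no CycleNet-PEOI network distinguishes $G$ from $H$.
\end{theorem}

The theorem makes no assumption on degrees or cycle lengths. It shows that every separation beyond 5-WL involves a graph with more than one SCB.

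\textbf{Comparison with the projector.} Our last statement combines the known reasoning for resistance distances~\cite{zhang} and for 2-IGNs~\cite{geerts}.

\begin{proposition}\label{pr:proj}
If $G\equiv_4H$, then no CycleNet with an orientation-free projector encoding distinguishes them.
\end{proposition}

The separation from 3-WL in~\cite{yan} counts zero entries of the projector, so it remains valid for the orientation-free encodings. Their level 3 is therefore the highest possible for these encodings.

\section{Conclusion}

Shortest cycle bases exceed every fixed WL level, and Theorem~\ref{th:main} gives the exact order of the gap in the longest cycle. With unique bases, CycleNet-PEOI is bounded by 5-WL. We have not shown that this number 5 is optimal. Our hard pairs also have unbounded degree, and we leave open whether the same gap is attained at bounded degree.

\newpage
\appendix
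\section*{Appendix}

\section{Proof of Theorem~\ref{th:sep}}\label{app:sep}

We first construct an unsolvable linear system that looks solvable locally. The ingredients are standard~\cite{bw,ns}.

\begin{lemma}\label{le:system}
For every $k\ge2$, there is a system $Mx=b$ over $\F$ with $O(k)$ variables and equations, each of the form $x_i+x_j+x_h=\beta$ with repeated indices allowed, such that:
\begin{enumerate}
\item[(a)] $Mx=b$ has no solution, and $\ker M=0$.
\item[(b)] For each set $T$ of at most $3k$ variables, there is a nonempty set $\Sigma(T)$ of assignments $T\to\F$, each satisfying all equations whose indices lie in $T$. If $T\subseteq T'$ and $|T'|\le3k$, restriction maps $\Sigma(T')$ onto $\Sigma(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $c\ge2$ so large that $\alpha=(360c)^{-4}$ satisfies $2e^{-3c/4}\le\alpha/16$. Take $N=\lceil32k/\alpha\rceil$ variables and $cN$ left-hand sides, with all indices independent and uniform. For a set $J$ of equations, let $\operatorname{supp}J$ be the support of the sum of their left-hand sides.

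\textbf{Expansion.} If $s$ equations involve more than $7s/4$ distinct variables, then more than $s/2$ variables occur exactly once. Otherwise, at least $5s/4$ of the $3s$ indices repeat an earlier index. For $s\le\alpha N$, the probability that the latter happens for some $s$ equations is at most
\[
\binom{cN}{s}2^{3s}(3s/N)^{5s/4}\le\big(90c(s/N)^{1/4}\big)^s\le4^{-s}.
\]
So with probability at least $2/3$,
\begin{equation}\label{eq:exp}
|\operatorname{supp}J|\ge|J|/2\quad\text{whenever }|J|\le\alpha N.
\end{equation}

\textbf{A small kernel.} On a vector of weight $yN$, a random left-hand side equals 1 with probability $y(3-6y+4y^2)\ge3y/4$. The expected size of the kernel is therefore at most $(1+e^{-3c/4})^N$. By Markov's inequality, with probability at least $1/2$ its dimension is at most $1+2Ne^{-3c/4}\le1+\alpha N/16$.

Fix left-hand sides with both properties. Choose a set $I$ of at most $1+\alpha N/16$ coordinates onto which the kernel projects injectively. Then $|I|+3k\le\alpha N/4$. Since $cN>N$, we can choose right-hand sides for which the system has no solution.

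\textbf{Local solutions.} For $|T|\le\alpha N/4$, let
\[
\mathcal J(T)=\{J:|J|\le\alpha N/2,\ \operatorname{supp}J\subseteq T\}.
\]
The symmetric difference of two members has size at most $\alpha N$, and hence at most $2|T|\le\alpha N/2$ by~\eqref{eq:exp}. So the sums of the sets in $\mathcal J(T)$ form a linear space of equations on $T$. By~\eqref{eq:exp}, this space does not contain $0=1$. Its solution set $\Sigma_0(T)$ is therefore nonempty. The space includes every original equation with indices in $T$. If $T\subseteq T'$, the members of the space for $T'$ that are supported in $T$ form exactly the space for $T$. By elimination of variables, $\Sigma_0(T')$ projects onto $\Sigma_0(T)$.

Fix $\sigma_0\in\Sigma_0(I)$, and add the equation $x_i+x_i+x_i=\sigma_0(i)$ for each $i\in I$. This gives (a). For (b), let $\Sigma(T)$ consist of the restrictions to $T$ of those members of $\Sigma_0(T\cup I)$ that extend $\sigma_0$.
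\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
\textbf{The graphs.} We build $G$ from the system $Mx=b$ of Lemma~\ref{le:system}, and $H$ in the same way from $Mx=0$.

The \emph{labels} are a symbol $*$ and the pairs $(i,a)$, where $i$ is a variable and $a\in\F$. For each label $y$, take a cycle $C_y$ of length $\ell$ with a chosen direction. These cycles share one vertex $o$ and are otherwise disjoint. There are two kinds of \emph{relations}:
\begin{itemize}
\item the triple $((i,a),(i,a+1),*)$, for every $i$ and $a$;
\item the triple $((i,a_i),(j,a_j),(h,a_h))$, for every equation with indices $i,j,h$ and every assignment $a:\{i,j,h\}\to\F$ that satisfies it.
\end{itemize}
Every equation has a satisfying assignment, since flipping all its variables changes its left-hand side.

For each relation, traverse its three cycles in order, starting from $o$. Name the successive vertices of this closed walk $(0,q)$, for $q\in\mathbb Z_{3\ell}$. Add new vertices $(p,q)$ for $1\le p<\ell$, and one new apex, which is denoted by $(\ell,q)$ for every $q$. For $0\le p<\ell$ and all $q$, add the missing edges of the triangle $\{(p,q),(p,q+1),(p+1,q)\}$. These triangles, together with the triangles $\{(p,q+1),(p+1,q),(p+1,q+1)\}$ for $p\le\ell-2$, are the \emph{faces} of a disk attached along the walk. The resulting graphs are simple and connected, and have $O(k\ell^2)$ vertices and edges.

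\textbf{The graphs are $k$-WL equivalent.} Each cycle $C_y$ and each disk carries an assignment $a$ to a set of at most three variables, its \emph{scope}. The scope of $C_*$, including $o$, is empty. A vertex is described by this assignment and by its \emph{position}, which records the kind of cycle or disk, its variable or equation, and the coordinates of the vertex in it.

Let $\sigma\in\Sigma(T)$. Adding $\sigma$ to the assignments maps the cycles and disks of $H$ with scope in $T$ bijectively to those of $G$, and respects the attaching walks. It is therefore an isomorphism between the subgraphs induced by the vertices with scope in $T$.

Duplicator maintains $\sigma\in\Sigma(T)$, where $T$ is the union of the pebbled scopes, such that this isomorphism matches the pebbles. When a pair is lifted, she restricts $\sigma$. For each position, she chooses an extension of $\sigma$ to its scope by Lemma~\ref{le:system}(b), and uses it to map the vertices in that position. This defines a bijection $V(H)\to V(G)$. After Spoiler's move she keeps the extension for the chosen position. At most $3k$ variables are ever involved, so $G\equiv_kH$.

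\textbf{The span of the faces.} The cycle space modulo the face boundaries is the first homology over $\F$ of a complex with one vertex, one loop per label, and one 2-cell per relation. Its dual space consists of the maps $z$ from labels to $\F$ that sum to zero on every relation. The first kind of relation says that $z(i,a)=x_i+a\,z(*)$ for some vector $x$. The second kind then says that $Mx=z(*)b$ in $G$, and that $Mx=0$ in $H$.

By Lemma~\ref{le:system}(a), only $z=0$ is possible in $G$. So triangles span the cycle space of $G$, and every SCB consists of triangles. In $H$ there is exactly one nonzero solution, namely $z(*)=1$ and $z(i,a)=a$. So the faces span a subspace of codimension one.

\textbf{The remaining cycle of $H$ is long.} Use this nonzero $z$ to assign a line through the origin of $\mathbb R^3$ to each vertex. The $q$th vertex of $C_y$ receives the line through the point of the unit sphere with latitude $0$ and longitude $\pi z(y)q/\ell$.

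Along the attaching walk of a disk, define longitudes $\vartheta_q$ by starting at $0$ and adding $\pi z(y)/\ell$ at each step of $C_y$. The total is $0$ or $2\pi$, because the relation has an even number of labels with $z(y)=1$. Give $(p,q)$ the line through the point with latitude $\pi p/(2\ell)$ and longitude $\vartheta_q$. This is well defined at the apex, and for $p=0$ it agrees with the earlier assignment. The lines of adjacent vertices form an angle of at most $3\pi/(2\ell)<\pi/2$.

Choose a unit vector on the line of each vertex. Set $\varphi(uv)=1$ if the vectors of $u$ and $v$ have negative inner product, and $\varphi(uv)=0$ otherwise. Along a closed walk, change signs successively so that consecutive inner products are positive. The resulting sequence ends at the antipode of its first vector exactly when the walk is odd. Thus $C_*$ is odd, and the length $s$ of any odd cycle satisfies $3\pi s/(2\ell)\ge\pi$.

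Every basis must contain an odd cycle, and this cycle has length at least $2\ell/3>3$. Since the faces span a subspace of codimension one, all other cycles of an SCB are triangles.

\textbf{The network.} In~\eqref{eq:peoi}, take $\rho_1(a,b)=b$, $\rho_2(a,y)=\max(a+y-3,0)$ and $\rho_3(y)=y$. Then $s_e=\sum_\gamma(|\gamma|-3)$ for every edge. This is zero on $G$ and positive on $H$. One layer that sums the $s_e$, followed by a sum readout, separates the graphs.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{The lower bound}

Taking both graphs to be an $r$-cycle gives $\Lambda\ge r$. Now let $p=\lfloor r/3\rfloor\ge r/5$, and replace each edge of the graphs of Theorem~\ref{th:sep} by a path of length $p$. This multiplies all cycle lengths by $p$. Give each new vertex the assignment and scope of the cycle or disk that introduced its edge. Duplicator's strategy then applies unchanged.

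We obtain $G\equiv_kH$ with at most $C_1pk\ell^2$ vertices, where $C_1$ is absolute, and with $\lambda(G)\le r$ and $\lambda(H)\ge2p\ell/3$. Put $\ell=\lfloor\sqrt{n/(C_1pk)}\rfloor$. If $\ell\ge5$, this gives $\Lambda=\Omega(\sqrt{nr/k})$. Otherwise $\sqrt{nr/k}=O(r)$, and the bound $\Lambda\ge r$ suffices.

\subsection{The upper bound for $k=3,4$}

For the rest of Appendix~\ref{app:main}, let $G\equiv_kH$ have at most $n$ vertices, with $\lambda(G)\le r$, and put $L=\lambda(H)$. The \emph{clusters} of a vertex set $U$ are the classes of the equivalence relation on $U$ generated by $d(u,v)\le r$. A cycle of length at most $r$ meets at most one cluster of $U$.

\begin{lemma}\label{le:tree}
Let $\eta=3\sqrt{nr}$. If $u$ and $v$ are joined in $G$ by a path whose least distance from $x$ is $t<\infty$, then
\[
d(u,v)\le d(x,u)+d(x,v)-2t+\eta.
\]
\end{lemma}

\begin{proof}
Let $\delta=\lceil\sqrt{nr}\rceil$. If $t<\delta$, the triangle inequality suffices. Otherwise, choose $t'\in\{t-\delta+1,\dots,t\}$ with $|S(x,t')|\le n/\delta$. Let $u',v'$ be the vertices of this sphere on shortest paths from $x$ to $u,v$, and let $Q$ be the cluster of $u'$ in the sphere.

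Give sign 1 to the edges between $Q$ and $S(x,t'-1)$, and sign 0 to all others. On a cycle of length at most $r$ that meets $Q$, the edges of sign 1 are exactly those with one end in $B(x,t'-1)$, and their number is even. So all cycles of length at most $r$ are even, and hence all closed walks are even.

Consider the closed walk formed by the two shortest paths and the given path. It traverses edges of sign 1 once if $v'\notin Q$, and twice otherwise. Thus $v'\in Q$, and $d(u',v')\le rn/\delta\le\sqrt{nr}$. The claim follows because $2(t-t')\le2\sqrt{nr}$.
\end{proof}

Let $a=\lfloor L/4\rfloor$, and suppose that $a>2\eta$. By stepping around an isometric cycle of length $L$, we find vertices $p_0,\dots,p_n$ of $H$ with
\[
d(p_i,p_{i+1})=a,\qquad d(p_{i-1},p_{i+1})=2a.
\]
The existence of such a sequence is a $C^3$ sentence, since each condition involves only three consecutive terms. So $G$ has such a sequence too, and we now work in $G$.

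Let $P_i$ be a shortest path from $p_i$ to $p_{i+1}$. Let $t_i$ be its least distance from $p_0$, attained at a vertex $q_i$. Put
\[
\mu_i=d(p_0,p_i)-t_i,\qquad \nu_i=d(p_0,p_{i+1})-t_i.
\]
Lemma~\ref{le:tree}, applied to $P_i$, gives $\mu_i+\nu_i\ge a-\eta$. The concatenation $P_{i-1}P_i$ is a shortest path. Applying the lemma to its part between $q_{i-1}$ and $q_i$ gives
\[
\nu_{i-1}+\mu_i\le d(q_{i-1},q_i)\le|t_{i-1}-t_i|+\eta=|\nu_{i-1}-\mu_i|+\eta.
\]
Hence $\min(\nu_{i-1},\mu_i)\le\eta/2$. Starting from $\mu_0=0$, these two inequalities give $\mu_i\le\eta/2<\nu_i$ for all $i$ by induction. So $d(p_0,p_i)$ strictly increases, and $d(p_0,p_n)\ge n$, which is impossible.

Therefore $L\le8\eta+3=24\sqrt{nr}+3$, which is within the claimed bound for $k\le4$.

\subsection{Real cycles are visible to 5-WL}\label{app:algebra}

Assume that $G\equiv_5H$. We use real matrices indexed by ordered pairs of vertices, always defined on both graphs at once. Let $\mathsf P$ be the matrix that swaps $(u,v)$ and $(v,u)$. Let $\mathcal A$ be the unital algebra generated by $A\otimes I$, $I\otimes A$, $\mathsf P$, and the diagonal matrices given by 5-invariant functions of a pair. It is closed under transposition.

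\begin{lemma}\label{le:algebra}
The entries of every $\mathsf K\in\mathcal A$ form a 5-invariant function of four vertices. If $\mathsf K$ is symmetric, then its pseudoinverse $\mathsf K^+$ lies in $\mathcal A$, and $\mathsf K$ has the same rank on both graphs.
\end{lemma}

\begin{proof}
Left multiplication by a generator preserves invariance of the entries. For $A\otimes I$, the new entry is $\sum_zA_{uz}\mathsf K_{(z,v),(x,y)}$, which uses five arguments. The case of $I\otimes A$ is the same, and the other generators need no summation.

Choose a polynomial $f$ with $f(0)=0$ and $f(\mu)=1/\mu$ for each nonzero eigenvalue $\mu$ of $\mathsf K$ on either graph. Then $\mathsf K^+=f(\mathsf K)$. The rank equals $\operatorname{tr}(\mathsf K\mathsf K^+)$, which is invariant.
\end{proof}

The \emph{chain} of a walk $W=(v_0,\dots,v_s)$ is $[W]=(I-\mathsf P)\sum_{i<s}\mathbf e_{(v_i,v_{i+1})}$. Fix a spanning forest, and let $\Gamma$ have the chains of its $g$ fundamental cycles as columns. These columns are a basis of the real cycle space. Every closed walk has $[W]=\Gamma y$, where $y\in\mathbb Z^g$ records the net traversals of the non-forest edges. Modulo 2, $y$ is the coordinate vector of the set of edges that $W$ traverses an odd number of times.

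For $s\ge3$, define
\[
\mathsf N_s=\frac1{2s}\sum_W[W][W]^{\mathsf T},
\]
where $W$ ranges over all closed walks of length $s$, with a starting point and a direction. Let $\mathsf D$ be diagonal with entries $A_{uv}$, and let $\mathsf D_s$ be diagonal with entries $A_{uv}(A^{s-1})_{vu}$. Count closed walks with two marked steps, rotating the first marked step to the start. The two steps either coincide or are separated by walks of lengths $a$ and $b$ with $a+b=s-2$. This gives
\[
\mathsf N_s=\tfrac12(I-\mathsf P)\Big(\mathsf D_s+\sum_{a+b=s-2}\mathsf D(A^b\otimes A^a)\mathsf P\mathsf D\Big)(I-\mathsf P)\in\mathcal A.
\]

\begin{lemma}\label{le:real}
If $\lambda(G)\le r$, then the cycles of length at most $r$ span the real cycle space of $H$.
\end{lemma}

\begin{proof}
The chain of a closed walk of length $s$ is a sum of chains of cycles of length at most $s$. So the range of $\sum_{s=3}^r\mathsf N_s$ is the real span of the cycles of length at most $r$. The coordinate vectors of an SCB of $G$ have odd determinant, and hence are a real basis. Thus $\sum_{s=3}^r\mathsf N_s$ and $\sum_{s=3}^n\mathsf N_s$ have equal rank on $G$. By Lemma~\ref{le:algebra}, they have equal rank on $H$.
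\end{proof}

\subsection{The upper bound for $k\ge5$}

Put $R=\lceil\sqrt{2nr/(k-3)}\rceil\le\sqrt{5nr/k}+1$. We prove that $L\le8R+4r+2$, which is at most $18\sqrt{nr/k}+8r$. Suppose instead that $L>8R+4r+2$.

Take the linear functional that gives the coefficient of a longest cycle in an SCB of $H$, and extend it to a signing $\varphi$. Some cycle is odd, and every closed walk of length less than $L$ is even. Every ball of radius $t$ with $2t+1<L$ is balanced, as one sees by switching with the parities of shortest paths from its centre.

Let $U$ be a smallest vertex set that meets every odd cycle. It is nonempty. Switch $\varphi$ so that it vanishes on the edges of $H-U$.

\textbf{Step 1: the $r$-neighbourhood of each cluster of $U$ is unbalanced.} Suppose that this fails for a cluster $Q$. Then on the edges inside this neighbourhood, $\varphi(uv)\equiv f(u)+f(v)\pmod2$ for some $f$ with values in $\{0,1\}\subset\mathbb Z$. Define $\theta(u,v)=f(v)-f(u)$ on directed edges that meet $Q$, and $\theta(u,v)=0$ on all others.

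A cycle of length at most $r$ that meets $Q$ lies in the neighbourhood, and meets $U$ only in $Q$. On its edges that avoid $Q$, we have $\varphi=0$ and hence $f(u)=f(v)$. So the sum of $\theta$ around it telescopes to zero. The sum is also zero on cycles that avoid $Q$. By Lemma~\ref{le:real}, it is zero on every cycle.

Reducing modulo 2, we see that on every cycle, $\varphi$ sums to zero over the edges that meet $Q$. Hence every cycle that avoids $U\setminus Q$ is even. This contradicts the minimality of $U$.

\textbf{Step 2: $|B(x,R)|\ge R^2/(2r)$ for every $x\in U$.} The ball $B(x,R+r)$ is balanced. By Step 1, the cluster of $x$ therefore leaves $B(x,R)$. The distances from $x$ that occur in this cluster start at zero, have gaps of at most $r$, and exceed $R$. It follows that
\[
|U\cap B(x,t-1)|\ge t/r\qquad(1\le t\le R).
\]
The set $(U\setminus B(x,t-1))\cup S(x,t)$ also meets every odd cycle. Indeed, a cycle that avoids it either lies in the balanced ball $B(x,t-1)$, or lies outside that ball and avoids $U$. Minimality gives $|S(x,t)|\ge|U\cap B(x,t-1)|\ge t/r$. Summing over $t$ proves the claim.

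\textbf{Step 3: near $U$, the signing is described by $k-3$ vertices.} Choose a maximal set $x_1,\dots,x_j\in U$ with pairwise distances greater than $2R$. Their balls of radius $R$ are disjoint, so $j\le2nr/R^2\le k-3$. Define
\[
Y_0=\bigcup_iB(x_i,2R),\qquad Y=\bigcup_iB(x_i,2R+r).
\]
Maximality gives $U\subseteq Y_0$. Thus $Y\setminus Y_0$ is balanced, while $Y$ is unbalanced by Step 1.

For $v\in Y$, let $\kappa(v)$ be the least index of a nearest centre, and let $f(v)$ be the parity of a shortest path from $x_{\kappa(v)}$ to $v$. For an edge $uv$ inside $Y$, the value
\[
\psi(uv)=\varphi(uv)+f(u)+f(v)
\]
is the parity of a walk from $x_{\kappa(u)}$ to $x_{\kappa(v)}$ of length at most $4R+2r+1$. Any two such walks with the same ends form a closed walk of length less than $L$, so they have equal parity. Hence $\psi(uv)=\sigma(\kappa(u),\kappa(v))$ for a symmetric table $\sigma$ with values in $\F$. The signing $\psi$ of $H[Y]$ has three properties:
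\begin{enumerate}
\item[(i)] every closed walk of length at most $r$ in $Y$ is even;
\item[(ii)] some closed walk in $Y$ is odd;
\item[(iii)] every closed walk in $Y\setminus Y_0$ is even.
\end{enumerate}

\textbf{Step 4: transfer to $G$.} Choose a tuple $(x_1',\dots,x_j')$ in $G$ with the same $k$-type as $(x_1,\dots,x_j)$. Define $Y_0'$, $Y'$, $\kappa'$ and $\psi'$ by the same distance conditions and the same table $\sigma$.

With $j$ variables held on the centres, at least three variables remain. These suffice to express membership in $Y_0$ or $Y$, the value of $\kappa$, and thus the value of $\psi$. By induction on the length, they also express that two vertices are joined by a walk of a given length and parity inside $Y$, or inside $Y\setminus Y_0$. So (i)--(iii) hold in $G$.

By (iii), we can switch $\psi'$ so that it vanishes inside $Y'\setminus Y_0'$. Extend it by zero to all remaining edges of $G$. A cycle of length at most $r$ that meets $Y_0'$ lies in $Y'$, and is even by (i). A cycle that avoids $Y_0'$ has sign zero on every edge. So all cycles of length at most $r$ are even. By (ii), some cycle is odd. This contradicts $\lambda(G)\le r$, and completes the proof of Theorem~\ref{th:main}. \qed

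\section{Proof of Theorem~\ref{th:unique}}

Let $G\equiv_5H$ have $n$ vertices and unique SCBs. We use the notation of Appendix~\ref{app:algebra}. For real $\tau>0$, put
\[
\mathsf K(\tau)=\sum_{s=3}^n\tau^s\mathsf N_s\in\mathcal A.
\]
Its rank is $g$, so $g$ is the same for both graphs, and we may assume that $g>0$. The \emph{score} of a closed walk $W$ of length $s$, where $3\le s\le n$, is the function
\[
\omega_W(\tau)=\tau^s[W]^{\mathsf T}\mathsf K(\tau)^+[W].
\]
We show that the score decides membership in the SCB, and then that 5-WL determines the scores we need.

\textbf{The score is a ratio of integer polynomials.} Group the closed walks of each length into classes under rotation and reversal. If a walk is fixed by a reflection, its chain equals its negative and is zero. We discard these classes.

In any other class $O$, of length $s_O$, let $j_O$ be the number of rotations fixing a member $W$. Then $W$ is the $j_O$-fold repetition of a closed walk, whose chain we write as $\Gamma y_O$. The class has $2s_O/j_O$ members, each with chain $\pm j_O\Gamma y_O$. Hence
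\[
\mathsf K(\tau)=\Gamma\mathsf M\Gamma^{\mathsf T},\qquad \mathsf M=\sum_Oj_O\tau^{s_O}y_Oy_O^{\mathsf T}.
\]
Each cycle, traversed once, gives exactly one class, and this class has $j_O=1$. In particular, $\mathsf M$ is positive definite, and $\Gamma^{\mathsf T}\mathsf K(\tau)^+\Gamma=\mathsf M^{-1}$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\Phi(\tau):=\det\mathsf M=\sum_{|\mathcal B|=g}\det(y_O:O\in\mathcal B)^2\prod_{O\in\mathcal B}j_O\tau^{s_O}\in\mathbb Z[\tau].
\end{equation}
Let $\Phi_O$ be the part of this sum with $O\in\mathcal B$. Deleting the term of $O$ from $\mathsf M$ and applying the matrix determinant lemma gives
\[
\Phi-\Phi_O=\Phi\cdot\big(1-j_O\tau^{s_O}y_O^{\mathsf T}\mathsf M^{-1}y_O\big).
\]
So $\omega_W=\Psi_W/\Phi$, where $\Psi_W=j_O\Phi_O$ for $W\in O$, and $\Psi_W=0$ for discarded walks.

\textbf{The score decides membership.} Let $w$ be the total length of the SCB. If $\mathcal B$ has an odd coefficient in~\eqref{eq:cb}, then its vectors form a basis modulo 2. Suppose that some $O\in\mathcal B$ is not a cycle traversed once. Then $y_O$ is, modulo 2, a sum of cycles of length less than $s_O$, and one of these can replace it in the basis. Making all such replacements yields a cycle basis of total length less than $\sum_{O\in\mathcal B}s_O$, so this sum exceeds $w$.

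By uniqueness, the SCB is therefore the only set $\mathcal B$ with an odd coefficient and degree at most $w$. It follows that
\[
\Phi\equiv\tau^w,\qquad\Psi_W\equiv\varepsilon_W\tau^w\pmod{2,\ \tau^{w+1}},
\]
where $\varepsilon_W=1$ if $W$ traverses an SCB cycle once, and $\varepsilon_W=0$ otherwise.

Now let $W$ and $W'$ be walks, in the same graph or in different graphs, with equal scores for all $\tau>0$. Write $\Phi'$ and $w'$ for the data of the graph containing $W'$. Then $\Psi_W\Phi'=\Psi_{W'}\Phi$ in $\mathbb Z[\tau]$. Comparing the coefficients of $\tau^{w+w'}$ modulo 2 gives $\varepsilon_W=\varepsilon_{W'}$.

\textbf{Four vertices specify a basis cycle.} Let $P$ be an arc of an SCB cycle $\gamma$ with $|P|<|\gamma|/2$. Suppose that $P'\ne P$ is a path with the same ends and $|P'|\le|P|$. In the decomposition
\[
\gamma=(P+P')+(\gamma+P+P'),
\]
each summand has at most $|\gamma|$ edges and differs from $\gamma$. So $\gamma$ is a sum of other cycles of length at most $|\gamma|$. One of them can replace $\gamma$ in the basis, contrary to uniqueness. Thus $P$ is the unique shortest path between its ends.

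For $3\le s\le n$, put $h=\lfloor(s-1)/2\rfloor$ and $(a_1,a_2,a_3,a_4)=(1,h,h,s-1-2h)$. These numbers sum to $s$, and each is less than $s/2$. Call $(v_1,v_2,v_3,v_4)$ an \emph{$s$-frame} if, with indices modulo 4,
\[
d(v_i,v_{i+1})=a_i\quad\text{and}\quad(A^{a_i})_{v_iv_{i+1}}=1\qquad(1\le i\le4).
\]
This condition is 5-invariant. The four unique shortest paths of a frame form a closed walk of length $s$. Each SCB cycle of length $s$ through an edge $v_1v_2$ arises from exactly one frame that begins with $(v_1,v_2)$.

\textbf{The score of a frame is invariant.} Define $\mathsf T_0=0$ and
\[
\mathsf T_a=\sum_{b+c=a-1}(A^b\otimes A^c)\mathsf D(I-\mathsf P)\in\mathcal A\qquad(a\ge1).
\]
Row $(u,v)$ of $\mathsf T_a$ is the sum of the chains of all walks of length $a$ from $u$ to $v$. So the walk of an $s$-frame has score
\[
\tau^s\sum_{i,j=1}^4\big(\mathsf T_{a_i}\mathsf K(\tau)^+\mathsf T_{a_j}^{\mathsf T}\big)_{(v_i,v_{i+1}),(v_j,v_{j+1})}.
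\]
By Lemma~\ref{le:algebra}, this is a 5-invariant function of the frame for every $\tau>0$. Hence the property of being an $s$-frame whose walk is an SCB cycle is 5-invariant. Summing over $v_3$ and $v_4$ gives the number of SCB cycles of length $s$ through $v_1v_2$. Summing also over $v_1$ and $v_2$ gives $2s$ times the total number of SCB cycles of length $s$.

\textbf{The network.} The summand for $\gamma$ in~\eqref{eq:peoi} depends only on $X_{e\gamma}$, $|\gamma|$ and $|E|$. So $s_{uv}$ is determined by $|E|$ and the counts just obtained, and is 5-invariant. By induction, so are all states in~\eqref{eq:mp}. Their multisets, and hence the outputs, agree on $G$ and $H$. \qed

\section{Proof of Proposition~\ref{pr:proj}}

Let $\Delta_0$ be the graph Laplacian. For an oriented incidence matrix $\partial$, the projector onto the cycle space is $I-\partial^{\mathsf T}\Delta_0^+\partial$. Its entry at directed edges $e=(u,v)$ and $e'=(x,y)$ is
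\[
\mathbf 1_{(u,v)=(x,y)}-\mathbf 1_{(u,v)=(y,x)}-(\mathbf e_v-\mathbf e_u)^{\mathsf T}\Delta_0^+(\mathbf e_y-\mathbf e_x).
\]
One polynomial in $\Delta_0$ equals $\Delta_0^+$ on both graphs, so the entries of $\Delta_0^+$ are 3-invariant. The displayed quantity is therefore a 4-invariant function of $(u,v,x,y)$, and so is its absolute value.

By~\cite{maron}, the output of a linear 2-IGN layer at $(e,e')$ is an affine combination of the input entries at $(e,e')$, $(e',e)$, $(e,e)$ and $(e',e')$, the row and column sums at $e$ and $e'$, the trace, and the total sum. The coefficients depend only on whether $e=e'$. Each of these quantities is obtained by permuting, identifying, summing out or adding arguments, with at most four arguments at any time. For undirected edge indices, a sum over edges is half the corresponding sum over directed edges.

So linear layers preserve 4-invariance, as do pointwise nonlinearities and the final pooling to edge features. The layers~\eqref{eq:mp} preserve it too, and the outputs on $G$ and $H$ agree. \qed

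\end{document}
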